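# Two-parameter projections onto risk constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Yan project onto the top-$k$-sum constraint without sorting. Their method works because the projection acts entrywise through a map with two parameters, and these parameters solve two equations that are sums over the unsorted data. We determine all law-invariant coherent risk constraints whose projections need only two parameters, with no smoothness assumption. For a fixed budget, one parameter suffices exactly for expectiles. Two suffice exactly when the constraint set is an expectile cone or a union of at most two cones of Nemirovski–Shapiro type, and the parameters can then always be found from sums over the unsorted data. If the formula may not contain the budget, as is the case for the top-$k$-sum, only two families remain: the Cressie–Read divergence risk measures, and a three-parameter family that joins the conditional value at risk to the expectiles.

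## 1 Introduction

This paper studies the projection problem

$$\min_{X\in H}\ \tfrac12\|X-A\|^2\quad\text{subject to}\quad \rho(X)\le r,\tag{1.1}$$

where $H=L^2(0,1)$, and the input $A\in H$ and the budget $r\in\mathbb R$ are given. The function $\rho$ is a law-invariant coherent risk measure: $\rho(X)=\sup_{Z\in\mathcal Z}E[XZ]$ for a nonempty, closed, convex, law-invariant set $\mathcal Z\subset H$ of probability densities. A vector $a\in\mathbb R^n$ is identified with a step function on $n$ equal intervals. The choice $\mathcal Z=\{Z\le n/k\}$ gives the conditional value at risk (CVaR). For vectors, (1.1) is then the projection onto the top-$k$-sum constraint, which bounds the sum of the $k$ largest entries by $kr$.

Wu et al. [20], Roth and Cui [18], and Luxenberg et al. [12] compute this projection after sorting $a$. Pan and Yan [15] avoid sorting by working with the formula

$$x_i=a_i-(a_i-l)^++(a_i-u)^+.\tag{1.2}$$

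They find the thresholds $(u,l)$ by intersecting two monotone curves. Reductions to a few scalar equations have also been derived for other individual constraints, for example by Adam and Mácha [1]. This raises a question: ***which risk constraints can be projected onto by finding two numbers?***

To make the question precise, say that a family $\Phi$ of continuous maps $\mathbb R\to\mathbb R$ *covers* the budget $r$ if, for every $A\in H$, the solution of (1.1) is $\varphi(A)$ for some $\varphi\in\Phi$. We count the parameters of $\Phi$ by its topological dimension under locally uniform convergence, so that no parametrization has to be chosen. Let $d_{\rm fix}(\rho)$ be the least dimension of a family covering one budget. By translation, it does not depend on the budget. Let $d_{\rm all}(\rho)$ be the least dimension of a family covering all budgets at once, as (1.2) does.

We answer the question in both forms.

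- **One budget (Theorem 1).** We have $d_{\rm fix}\le1$ exactly for expectiles, including the mean and the maximum. Otherwise, $d_{\rm fix}=2$ exactly when $\{\rho\le0\}$ is the union of at most two closed cones, each generated by a set $\{E\psi(X)\le0\}$ with $\psi$ convex and nondecreasing. The two equations of Pan and Yan, and their sign test, extend to every such cone.
- **All budgets (Theorem 2).** We have $d_{\rm all}\le2$ exactly when $\mathcal Z$ is a Cressie–Read divergence ball or a *band* $\{\alpha\le Z\le\beta,\ \kappa\sup Z\le\inf Z\}$.

The main examples in these lists are known. The cones generated by $\{E\psi(X)\le 0\}$ are those of the convex approximations of chance constraints of Nemirovski and Shapiro [14]. Cressie–Read balls give the entropic value at risk [2] and the higher-moment risk measures [10], and one-variable formulas for such balls appear in [6, 16]. Our contribution is that there are no other two-parameter constraints.

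The closest classification results that we know concern the value of $\rho$. Expectiles are the only elicitable law-invariant coherent risk measures [3, 21], a result closely tied to Weber's theorem [19]. Mixtures of the mean and CVaR are singled out among optimized certainty equivalents in [4] and among Bayes risk measures in [7]. These results assume a representation by an expected loss, or convexity under mixtures of laws. We assume neither, and derive the expected loss $E\psi$ from the dimension count. The argument is analogous to the fact that a surface with a degenerate Gauss map is ruled [8].

Section 2 interprets the Karush–Kuhn–Tucker (KKT) conditions through planar curves and derives the two equations. Section 3 proves both classifications. Section 4 gives examples, and Section 5 concludes. The standard facts (F1)–(F5) used in the proofs are stated in Appendix A.

**Notation.** We write $E$ for the integral over $(0,1)$ and $x^\pm=\max\{\pm x,0\}$. Suprema and infima of elements of $H$ are essential, and $0\cdot\infty=0$. The projection onto $S$ is $P_S$, the polar of $S$ is $S^\circ=\{Y:E[XY]\le0\ \forall X\in S\}$, and the convex conjugate of $\psi$ is $\psi^*$. We call $C=\{\rho\le0\}$ the *acceptance cone* of $\rho$. Its polar is $K=[0,\infty)\,\mathcal Z$.

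The set $\mathcal A\subset H$ consists of the continuous nondecreasing functions from $(0,1)$ onto $\mathbb R$. These are the quantile functions of square-integrable laws with support $\mathbb R$. The set $\mathcal A$ is convex and is dense among the nondecreasing elements of $H$.

## 2 KKT conditions and their curves

The solution of (1.1) is $r+P_C(A-r)$, so we take $r=0$ unless stated otherwise. Section 2.1 attaches a curve to each input. Section 2.2 introduces the cones for which this curve is determined by two equations.

### 2.1 KKT conditions

By Moreau's decomposition, $X=P_CA$ and $Y=P_KA$ if and only if

$$A=X+Y,\qquad X\in C,\qquad Y\in K,\qquad E[XY]=0.\tag{2.1}$$

We call $(X,Y)$ the *KKT pair* of $A$. By (F1), $C$ is law-invariant and $1\in\mathcal Z$. In particular, $EA>0$ implies $A\notin C$.

A *curve* is a maximal monotone graph contained in $\mathbb R\times[0,\infty)$. Each curve has the form $\{(\varphi(s),s-\varphi(s)):s\in\mathbb R\}$ for a unique nondecreasing $1$-Lipschitz map $\varphi$, and we identify it with $\varphi$. We write $y(x)$ for its height over $x$, with $y(x)=\infty$ to the right of its domain. For a curve other than the horizontal axis, put

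$$\kappa(\Gamma)=\inf y/\sup y\in[0,1].$$

The *step* $\Sigma_t(y_0,y_1)$ has height $y_0$ to the left of $t$ and height $y_1\in[y_0,\infty]$ to the right of $t$.

Let $G$ be the three-dimensional group of maps $(x,y)\mapsto(cx+b,\lambda y)$ with $c,\lambda>0$, and let $G_0$ be the subgroup with $b=0$. Both act continuously on curves by (F2).

**Lemma 1.** *For every $A\in H$, the projection $P_CA$ is a $1$-Lipschitz function of $A$. Moreover:*

1. *For $A\in\mathcal A$, the KKT pair lies on a unique curve $\Gamma_A$. It visits each nonempty relatively open part of $\Gamma_A$ with positive probability.*
2. *The map $A\mapsto\Gamma_A$ is continuous on $\mathcal A$.*
3. *The set $\mathcal F=\{\Gamma_A:A\in\mathcal A\}$ is $G_0$-invariant. Every family covering the budget $0$ contains $\mathcal F$, and every family covering all budgets contains $G\mathcal F$.*

*Proof.* By (2.1), $Y$ maximizes $E[XY']$ over its rearrangements $Y'$. By (F1), $X=\varphi(A)$ with both $\varphi$ and $\mathrm{id}-\varphi$ nondecreasing. If $A\in\mathcal A$, its law has support $\mathbb R$, so only one continuous $\varphi$ satisfies $X=\varphi(A)$. This proves part 1.

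Let $A_j\to A$ in $\mathcal A$. Then $\varphi_j(A_j)\to\varphi(A)$ in $H$, and hence $\varphi_j(A)\to\varphi(A)$ in $H$. The maps $\varphi_j$ are $1$-Lipschitz and $A$ has full support, so $\varphi_j\to\varphi$ locally uniformly.

Finally, $(cX,\lambda Y)$ is the KKT pair of $cX+\lambda Y\in\mathcal A$, and the input $A+b$ with budget $b$ has solution $X+b$. Together with uniqueness, this gives part 3. ∎

The next lemma shows that inputs from $\mathcal A$ determine the cone.

**Lemma 2.** *Let $C$ be an acceptance cone. Let $C'\subset H$ be closed, law-invariant, and stable under subtracting nonnegative constants. If $P_CA\in C'$ for all $A\in\mathcal A\setminus C$, then $C\subset C'$.*

*Proof.* It suffices to consider a nondecreasing $W\in C$. Put $W_0=W-\rho(W)$, noting that $EW\le\rho(W)\le0$. For every $\varepsilon>0$, the function $W_0+\varepsilon$ lies in the open complement of $C$. Hence there are $A_j\in\mathcal A\setminus C$ with $A_j\to W_0$. Then $W_0=\lim P_CA_j\in C'$, and so $W\in C'$. ∎

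### 2.2 Relaxed KKT conditions

For $\kappa\in[0,1]$, define the *expectile cone*

$$\mathcal E_\kappa=\{X:EX^+\le\kappa EX^-\}=\{X:E[Xe]\le0\text{ for every }\{\kappa,1\}\text{-valued }e\}.\tag{2.2}$$

It is the acceptance cone of the expectile of level $1/(1+\kappa)$, which is the maximum for $\kappa=0$ and the mean for $\kappa=1$. Let $A\notin\mathcal E_\kappa$. If $\kappa=0$, its KKT pair for $\mathcal E_\kappa$ lies on $\Sigma_0(0,\infty)$. If $\kappa>0$, then (F3) and pointwise minimization show that the pair lies on $\Sigma_0(\kappa\lambda,\lambda)$ for some $\lambda>0$.

A *generator* is a nondecreasing, lower semicontinuous, convex function $\psi:\mathbb R\to\mathbb R\cup\{\infty\}$ that is finite near $0$ and satisfies $\inf\psi<0<\psi(0)$. Define

$$L=\{X\in H:E\psi(X)\le0\},\qquad C_\psi=\overline{\bigcup_{c>0}cL},\qquad K_\psi=C_\psi^\circ.$$

A *rescaling* $x\mapsto c\lambda\,\psi(x/c)$ of $\psi$ has the same cone. The curves of these rescalings form the $G_0$-orbit of $\partial\psi$. The relaxed KKT conditions, in the unknowns $c,\lambda>0$, are

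$$A=X+Y,\qquad Y\in\lambda\,\partial\psi(X/c),\qquad E\psi(X/c)=0,\qquad E[XY]=0.\tag{2.3}$$

**Lemma 3.** *Let $\psi$ be a generator and let $\kappa=\kappa(\partial\psi)$. Then $C_\psi=\mathcal E_\kappa\cup\bigcup_{c>0}cL$ is an acceptance cone, and*

$$K_\psi=\{0\}\cup\{Y:E\psi^*(\nu Y)\le0\text{ for some }\nu>0\}.\tag{2.4}$$

*Every solution of (2.3) has $X=P_{C_\psi}A$. Conversely, every $A\in H$ falls into one of the following cases.*

- **(Inactive case)** *$A\in C_\psi$.*
- **(Expectile case)** *$P_{C_\psi}A\in\mathcal E_\kappa$, and hence $P_{C_\psi}A=P_{\mathcal E_\kappa}A$.*
- **(Two-equation case)** *The conditions (2.3) have a solution.*

*Proof.* The set $L$ is convex, is closed by Fatou's lemma, and omits $0$. Fix a constant $x_0$ with $\psi(x_0)<0$.

Suppose $c_jX_j\to X$ with $X_j\in L$. The norms $\|X_j\|$ are bounded away from zero, so we may assume $c_j\to c<\infty$. If $c>0$, then $X\in cL$. If $c=0$, then

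$$x_0+tX=\lim_j\big((1-tc_j)x_0+tc_jX_j\big)\in L\quad\text{for all }t>0.$$

Conversely, this property implies $X\in C_\psi$. As $t\to\infty$, the quotient $(\psi(x_0+tX)-\psi(x_0))/t$ increases to $(\sup y)X^+-(\inf y)X^-$, where $y$ is the height of $\partial\psi$. By monotone convergence, the property is therefore equivalent to $X\in\mathcal E_\kappa$. This proves the formula for $C_\psi$.

The cone $C_\psi$ is closed, convex and law-invariant. It contains all nonpositive functions, and it lies in $\{EX\le0\}$ by Jensen's inequality. Thus $K_\psi$ is generated by the densities it contains, and $C_\psi$ is an acceptance cone.

Fenchel's inequality gives "$\supset$" in (2.4). For $0\ne Y\in K_\psi$, (F3) gives $\lambda\ge0$ such that $E[XY]\le\lambda E\psi(X)$ whenever $E\psi(X)<\infty$. Testing a small positive constant shows that $\lambda>0$. Then (F4) gives $E\psi^*(Y/\lambda)\le0$.

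If (2.3) holds, then $X\in cL$, and every $X'\in L$ satisfies

$$E[YX']=E[Y(X'-X/c)]\le\lambda E[\psi(X')-\psi(X/c)]\le0.$$

Hence (2.1) holds for $C_\psi$.

Finally, let $A\notin C_\psi$ and suppose that $X=P_{C_\psi}A$ lies in some $cL$. Put $Y=A-X\neq0$. Since $X=P_{cL}A$, (F3) gives $\nu\ge0$ such that $X$ minimizes $\frac12\|A-X'\|^2+\nu E\psi(X'/c)$ over $\{E\psi(X'/c)<\infty\}$, with $\nu E\psi(X/c)=0$.

If $\nu=0$, then $X=\min\{A,c\bar x\}$, where $\bar x=\sup\operatorname{dom}\psi>0$. As $Y\ne0$, we get $\bar x<\infty$ and $E[XY]=c\bar x\,EY>0$, contradicting (2.1). So $\nu>0$, and pointwise minimization gives (2.3) with $\lambda=\nu/c$. ∎

For a vector $a$ and a budget $r$, the conditions (2.3) read

$$x_i=r+c\,\operatorname{prox}_{(\lambda/c)\psi}\!\Big(\frac{a_i-r}{c}\Big),\qquad \sum_i\psi\Big(\frac{x_i-r}{c}\Big)=0,\qquad\sum_i(a_i-x_i)(x_i-r)=0.\tag{2.5}$$

No ordering of the entries appears.

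**Remark 2.1.** Take $\psi(x)=(1+x)^+-k/n$ with $0<k<n$, and set $l=r-c$ and $u=l+\lambda$. Then $x_i$ is given by (1.2), and the two equations become

$$\sum_i(a_i-u)^++kl=kr,\qquad\sum_i(a_i-u)^+-\sum_i(a_i-l)^++k(u-l)=0.$$

These are the relaxed conditions of Pan and Yan.

**Remark 2.2.** Their sign test also extends. Suppose that $(X_c,Y_c)$ satisfies the first three conditions of (2.3) for some $\lambda$, and put $S(c)=E[X_cY_c]/c$. The subgradient inequality gives $E[Y_cX']\le S(c)$ for $X'\in L$. Hence

$$0\le\|X_c-X_{c'}\|^2=E[(Y_{c'}-Y_c)(X_c-X_{c'})]\le(c'-c)\big(S(c)-S(c')\big).$$

So $S$ is nonincreasing, and the sign of the last sum in (2.5) tells on which side of $c$ a solution must lie.

## 3 Classification of two-parameter projections

Section 3.1 separates the inputs into two types and extracts a generator from each input of the second type. Section 3.2 shows that this generator is rigid when $d_{\rm fix}\le2$. Sections 3.3 and 3.4 prove the two theorems.

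### 3.1 Flat and regular inputs

Let $\Omega=\mathcal A\setminus C$. We call $A\in\Omega$ *flat* if $\Gamma_A$ is a step at $0$, and *regular* otherwise. The steps at $0$ are exactly the curves fixed by all maps $(x,y)\mapsto(cx,y)$. They form a closed set, so the regular inputs are open in $\mathcal A$.

**Lemma 4.** *Let $A\in\Omega$ have KKT pair $(X,Y)$.*

1. *If $A$ is flat, then $\Gamma_A$ is $\Sigma_0(0,\infty)$, or $\Sigma_0(y_0,y_1)$ with $0<y_0\le y_1<\infty$. In both cases $\kappa(\Gamma_A)=EX^+/EX^-$.*
2. *If $A$ is regular, then $\Gamma_A$ has points of positive height on both sides of $0$. There is a unique generator $\psi_A$ with $\partial\psi_A=\Gamma_A$ and $E\psi_A(X)=0$, and $P_CA=P_{C_{\psi_A}}A$.*

*Proof.* (1) Since $X\le A$, we have $EX^->0$. If $y_1=\infty$, then $0=E[XY]=-y_0EX^-$, so $y_0=0$. If $y_1<\infty$, then $EX^+>0$ and $y_1EX^+=y_0EX^-$. Here $y_1>0$ because $Y\neq0$, and so $y_0>0$.

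(2) A curve contained in the two axes is a step at $0$. So $XY$ is not almost surely zero, by Lemma 1. It has mean zero, and therefore takes both signs. This proves the first claim.

Write $\Gamma_A=\partial\psi$, where $\psi$ is convex, nondecreasing, lower semicontinuous and finite near $0$. For $p\in\partial\psi(0)$,

$$\psi(0)+pX\le\psi(X)\le\psi(0)+XY.\tag{3.1}$$

So $\psi(X)$ is integrable, and we fix the additive constant by $E\psi(X)=0$.

The right inequality in (3.1) is strict unless $Y\in\partial\psi(0)$. Since $\Gamma_A$ is not a step at $0$, it has heights outside the closed interval $\partial\psi(0)$, and $Y$ takes such values with positive probability. Taking expectations gives $\psi(0)>0$. Thus $\psi(X)>0$ on $\{X>0\}$, which forces $\inf\psi<0$. Finally, (2.3) holds with $c=\lambda=1$, so Lemma 3 applies. ∎

To measure the scale of a curve, define

$$R_\Gamma(s)=\int_{-s}^0y(x)\,dx\Big/\int_0^sy(x)\,dx,\qquad s>0.$$

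Suppose that $\Gamma_j\to\Gamma$ and that $\Gamma$ has finite positive height near $0$. Then $R_{\Gamma_j}(s)\to R_\Gamma(s)$, except possibly when $s$ is the right endpoint of the domain of $\Gamma$. This follows from (F2), using bounded convergence before that endpoint and Fatou's lemma after it.

**Lemma 5.** *Let $A$ be regular. Then $R_{\Gamma_A}$ is nonincreasing and nonconstant, and tends to $\kappa(\Gamma_A)$ at infinity. Moreover, there are a $G_0$-invariant open neighborhood $\mathcal N$ of $\Gamma_A$ in $\mathcal F$, consisting of curves of regular inputs, and a continuous map $\gamma:\mathcal N\to G_0$ with $\gamma(g\Gamma)=g\,\gamma(\Gamma)$.*

*Proof.* Write $R=R_{\Gamma_A}$. The average of $y$ over $(-s,0)$ is positive and nonincreasing in $s$, and the average over $(0,s)$ is nondecreasing. This gives the monotonicity, the limit, and $R(0+)>0$.

If $R(s)=R(s')>0$ with $s<s'$, then neither average changes between $s$ and $s'$. So $y$ is constant on $(-s',0)$ and on $(0,s')$, and $R$ is constant on $(0,s']$. Since $A$ is regular, $R$ is therefore nonconstant. It also takes each value in $(0,R(0+))$ at most once.

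Choose $\theta\in(\kappa(\Gamma_A),R(0+))$. Let $\mathcal N$ consist of the curves of regular inputs for which $R_\Gamma$ takes values on both sides of $\theta$. For $\Gamma\in\mathcal N$, there is a unique $c>0$ such that $R_\Gamma>\theta$ on $(0,c)$ and $R_\Gamma<\theta$ on $(c,\infty)$. Let $\lambda$ be the average of $y$ over $(-c,0)$, and let $\gamma(\Gamma)$ be the map $(x,y)\mapsto(cx,\lambda y)$.

The convergence noted above shows that $\mathcal N$ is open and that $c$ and $\lambda$ are continuous. The invariance of $\mathcal N$ and the identity for $\gamma$ follow by a change of variables. ∎

### 3.2 Rigidity along paths

Throughout this subsection we assume $d_{\rm fix}(\rho)\le2$. By Lemma 1 and (F5), $\mathcal F$ then contains no homeomorphic copy of $[0,1]^3$.

**Lemma 6.** *Every regular $A$ has a neighborhood $U$ in $\mathcal A$ such that each $A'\in U$ is regular and $\psi_{A'}$ is a rescaling of $\psi_A$. In particular, $P_C=P_{C_{\psi_A}}$ on $U$.*

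*Proof.* Choose a convex neighborhood $U$ whose curves lie in $\mathcal N$. Let $(A_\tau)_{0\le\tau\le1}$ be the segment from $A$ to $A'\in U$, with KKT pairs $(X_\tau,Y_\tau)$ and curves $\Gamma_\tau$.

The path $\tau\mapsto\gamma(\Gamma_\tau)^{-1}\Gamma_\tau$ lies in $\{\gamma=\mathrm{id}\}$. If it were nonconstant, its image would contain an arc $J$. The map $(g,\Gamma)\mapsto g\Gamma$ from $G_0\times J$ to $\mathcal F$ is continuous, and it is injective because $\gamma(g\Gamma)=g$. It would therefore embed a three-dimensional cube in $\mathcal F$. So the path is constant. With $\psi=\psi_A$, this gives continuous $c_\tau,\lambda_\tau>0$ such that $c_0=\lambda_0=1$ and

$$Y_\tau\in\lambda_\tau\,\partial\psi(X_\tau/c_\tau).$$

It remains to show that $h(\tau)=E\psi(X_\tau/c_\tau)$ vanishes. It is finite as in (3.1). By (2.1), $E[X_\tau Y_\tau]=0$ and $E[X_\tau Y_\sigma]\le0$ for all $\sigma,\tau$. Together with convexity of $\psi$, this yields

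$$h(\tau)-h(\sigma)\le E\Big[\frac{Y_\tau}{\lambda_\tau}\Big(\frac{X_\tau}{c_\tau}-\frac{X_\sigma}{c_\sigma}\Big)\Big]
=-\frac{E[X_\sigma Y_\tau]}{\lambda_\tau c_\sigma}
\le\frac{E[(X_\tau-X_\sigma)(Y_\tau-Y_\sigma)]}{\lambda_\tau c_\sigma}
\le\frac{\|A_\tau-A_\sigma\|^2}{\lambda_\tau c_\sigma}.$$

Exchanging $\sigma$ and $\tau$ gives $|h(\tau)-h(\sigma)|=O(|\tau-\sigma|^2)$. Hence $h\equiv h(0)=0$. ∎

The generator can change when a path passes through flat inputs. The ratio of its extreme slopes cannot.

**Lemma 7.** *The ratio $\kappa(\Gamma_A)$ has the same value $\kappa$ for all $A\in\Omega$, and $\mathcal E_\kappa\subset C$.*

*Proof.* Adding a growing constant to $A\in\Omega$ keeps it in $\Omega$ and leads into the convex subset $\{A\in\mathcal A:EA>0\}$ of $\Omega$. So it suffices to show that $\kappa_\tau=\kappa(\Gamma_\tau)$ is constant along a segment $(A_\tau)$ in $\Omega$. Let $D$ be the closed set of $\tau$ for which $A_\tau$ is flat.

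**Regular intervals.** Let $I$ be a component of the complement of $D$. By Lemma 6, there is one generator $\psi$ with $\psi_{A_\tau}=c_\tau\lambda_\tau\psi(\cdot/c_\tau)$ for all $\tau\in I$. So $\kappa_\tau=\kappa(\partial\psi)$ on $I$. We claim that the same value is taken at an endpoint $\sigma\in D$ of $I$. Let $\tau\to\sigma$ within $I$.

If $\Gamma_\sigma=\Sigma_0(0,\infty)$, then $\kappa(\partial\psi)\le y_\tau(-1)/y_\tau(1)\to0=\kappa_\sigma$.

Otherwise $R_{\partial\psi}(s/c_\tau)=R_{\Gamma_\tau}(s)\to\kappa_\sigma$ for all $s>0$. Pass to a sequence along which $c_\tau\to c\in[0,\infty]$. Jensen's inequality gives $\psi(EX_\tau/c_\tau)\le0<\psi(0)$, which excludes $c=\infty$. A limit $c\in(0,\infty)$ would make the monotone function $R_{\partial\psi}$ constant, contrary to Lemma 5. Hence $c=0$, and $\kappa_\sigma=R_{\partial\psi}(\infty)=\kappa(\partial\psi)$.

**Flat points.** For $\tau\in D$, put $W_\tau=Y_\tau/y_\tau(1)\in K$, which is zero if $y_\tau(1)=\infty$. By Lemma 4 and (F2), both $W_\tau$ and $\kappa_\tau=EX_\tau^+/EX_\tau^-$ are continuous on $D$. We have $\kappa_\tau\le W_\tau\le1$, with $W_\tau=1$ on $\{X_\tau>0\}$ and $W_\tau=\kappa_\tau$ on $\{X_\tau<0\}$. For $\sigma,\tau\in D$,

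$$(\kappa_\tau-\kappa_\sigma)EX_\tau^-=E[X_\tau^+-\kappa_\sigma X_\tau^-]=E[X_\tau W_\sigma]+E[X_\tau^+(1-W_\sigma)]+E[X_\tau^-(W_\sigma-\kappa_\sigma)].$$

The first term on the right is nonpositive. Where the second integrand is nonzero, $X_\sigma\le0$ and $W_\tau=1$. Where the third is nonzero, $X_\sigma\ge0$ and $W_\tau=\kappa_\tau$. Therefore

$$(\kappa_\tau-\kappa_\sigma)EX_\tau^-\le\|X_\tau-X_\sigma\|\big(\|W_\tau-W_\sigma\|+|\kappa_\tau-\kappa_\sigma|\big).$$

The same holds with $\sigma$ and $\tau$ exchanged. Since $\|X_\tau-X_\sigma\|=O(|\tau-\sigma|)$ and $EX_\sigma^->0$, we obtain $\kappa_\tau-\kappa_\sigma=o(|\tau-\sigma|)$ as $\tau\to\sigma$ in $D$.

**Conclusion.** If $\sigma\in D$ and $\tau\notin D$, the first part gives a point $\tau'\in D$ between them, possibly $\sigma$ itself, with $\kappa_{\tau'}=\kappa_\tau$. So $\tau\mapsto\kappa_\tau$ has derivative zero everywhere, and it is constant.

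For $A\in\Omega$ and $\kappa>0$, the function $P_KA$ takes values in an interval $[\kappa v,v]$, so it lies in $\mathcal E_\kappa^\circ$. For $\kappa=0$ the same holds because $P_KA\ge0$. Every nondecreasing element of $K$ is a limit of projections $P_KA$ with $A\in\mathcal A$. By law invariance, $K\subset\mathcal E_\kappa^\circ$, that is, $\mathcal E_\kappa\subset C$. ∎

We now make Lemma 6 global, using the fact that (2.3) is linear in the law of the input.

**Lemma 8.** *Let $A$ be regular and let $\psi=\psi_A$. Suppose that $A'\in\mathcal A\setminus C_\psi$ and $P_{C_\psi}A'\notin\mathcal E_\kappa$. Then $A'$ is regular, $\psi_{A'}$ is a rescaling of $\psi$, and $P_CA'=P_{C_\psi}A'$.*

*Proof.* Let $M$ be the set of inputs in $\mathcal A$ for which (2.3) is solvable with this $\psi$. It contains $A$, and it contains $A'$ by Lemma 3.

The set $M$ is path-connected. Indeed, continuously rescaling $X$ and $Y$ joins any element to one that solves (2.3) with $c=\lambda=1$. For such inputs, $X$ is obtained by applying the fixed map $\operatorname{prox}_\psi$, so both equations in (2.3) are linear in the law of the input. They are therefore preserved under mixtures of two such laws. The quantile functions of the mixtures lie in $\mathcal A$. They vary continuously in $H$, because the distance between quantile functions is the quadratic Wasserstein distance between the laws.

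Let $M'\subset M$ be the set on which $P_C=P_{C_\psi}$. It is closed in $M$ and contains $A$. By (2.3) and the uniqueness in Lemmas 1 and 4, every element of $M'$ is regular, and its generator is a rescaling of $\psi$. By Lemma 6, $M'$ is open in $M$. Hence $M'=M$. ∎

### 3.3 One budget

**Theorem 1.** *Let $\rho$ be a law-invariant coherent risk measure with acceptance cone $C$.*

1. *$d_{\rm fix}(\rho)\le1$ if and only if $C$ is an expectile cone.*
2. *$d_{\rm fix}(\rho)\le2$ if and only if $C$ is an expectile cone or $C=C_{\psi_1}\cup C_{\psi_2}$ for two generators, possibly equal.*

*Proof.* **Sufficiency.** The KKT pairs for $\mathcal E_\kappa$ lie on the horizontal axis or on a family of steps with at most one parameter. If $C=C_{\psi_1}\cup C_{\psi_2}$, then $P_CA$ is whichever of $P_{C_{\psi_1}}A$ and $P_{C_{\psi_2}}A$ is nearer to $A$. By Lemma 3, finitely many $G_0$-orbits then cover the budget $0$, and (F5) gives $d_{\rm fix}\le2$.

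For necessity, assume $d_{\rm fix}\le2$, and let $\kappa$ be as in Lemma 7. In the next two steps, $\psi$ ranges over the generators $\psi_A$ of regular inputs.

**Inclusion step.** For $A'\in\mathcal A\setminus C_\psi$, the point $P_{C_\psi}A'$ either lies in $\mathcal E_\kappa\subset C$ or equals $P_CA'$, by Lemma 8. So Lemma 2 gives $C_\psi\subset C$.

**Counting step.** We show that there are at most two distinct cones $C_\psi$, and at most one if $\kappa=0$. For $0<s<1$, let $e_s$ equal $\kappa$ on $(0,1-s)$ and $1$ on $(1-s,1)$. Define

$$J_\psi=\{s\in(0,1):e_s\notin K_\psi\}.$$

First, $J_\psi$ is nonempty. Otherwise (2.2) and law invariance would give $C_\psi=\mathcal E_\kappa$, and the input defining $\psi$ would be flat.

Second, $J_\psi\cap J_{\psi'}\neq\emptyset$ implies $C_\psi=C_{\psi'}$. Let $s$ lie in both sets. Since $P_{\mathcal E_\kappa}e_s=0$, any $A'\in\mathcal A$ close enough to $e_s$ satisfies $EA'>0$ and $A'-P_{\mathcal E_\kappa}A'\notin K_\psi\cup K_{\psi'}$. So $A'$ lies in neither $C_\psi$ nor $C_{\psi'}$, and its projections onto these cones differ from $P_{\mathcal E_\kappa}A'$. They therefore lie outside $\mathcal E_\kappa$. By Lemma 8, $\psi_{A'}$ is a rescaling of both $\psi$ and $\psi'$.

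Third, we locate $J_\psi$.

- If $\kappa=0$ and $s<s'$, averaging $e_s$ over $(1-s',1)$ gives a positive multiple of $e_{s'}$. By (F1), $e_s\in K_\psi$ implies $e_{s'}\in K_\psi$. So $J_\psi$ contains all small $s$.
- If $\kappa>0$, rescale $\psi$ so that $\sup y=1$. Then $\operatorname{dom}\psi^*\subset[\kappa,1]$, so only $\nu=1$ can work for $e_s$ in (2.4). Thus $s\in J_\psi$ if and only if $s\psi^*(1)+(1-s)\psi^*(\kappa)>0$, where the value $\infty$ is allowed. So $J_\psi$ contains all $s$ near $0$ or all $s$ near $1$.

The three observations give the stated bounds.

**Covering step.** Let $C'$ be the union of $\mathcal E_\kappa$ and these cones $C_\psi$. It is a closed subset of $C$. For $A\in\Omega$, Lemma 4 places $P_CA$ in $\mathcal E_\kappa$ if $A$ is flat, and in $C_{\psi_A}$ if $A$ is regular. Lemma 2 gives $C=C'$. Each $C_\psi$ contains $\mathcal E_\kappa$, so part 2 follows.

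If a regular input exists, Lemma 5 shows that $G_0$ acts freely on its curve. Then $\mathcal F$ contains a square, and $d_{\rm fix}\ge2$. So $d_{\rm fix}\le1$ forces $C=\mathcal E_\kappa$. ∎

Consequently, whenever two parameters suffice, they can be found without sorting. One solves at most two systems (2.5), or the single equation $\sum_i(x_i-r)^+=\kappa\sum_i(x_i-r)^-$ of the expectile case.

### 3.4 All budgets at once

For $q\in\mathbb R$, let $f_q$ be the lower semicontinuous convex function that is infinite on $(-\infty,0)$ and satisfies $f_q''(z)=z^{q-2}$ for $z>0$ and $f_q(1)=f_q'(1)=0$. Thus

$$f_q(z)=\frac{z^q-1-q(z-1)}{q(q-1)}\qquad(q\ne0,1),$$

while $q=1$ and $q=0$ give the Kullback–Leibler and Burg divergences. Comparing second derivatives, and then values and slopes at $z=1$, gives $f_q(\nu z)=\nu^qf_q(z)+\nu f_q'(\nu)(z-1)+f_q(\nu)$. Hence every density $Z$ satisfies

$$Ef_q(\nu Z)=\nu^qEf_q(Z)+f_q(\nu),\qquad\nu>0.\tag{3.2}$$

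**Theorem 2.** *We have $d_{\rm all}(\rho)\le2$ if and only if $\mathcal Z$ is one of the following sets of densities.*

- **(Ball)** *$\{Z:Ef_q(Z)\le\delta\}$, with $q\in\mathbb R$ and $\delta>0$.*
- **(Band)** *$\{Z:\alpha\le Z\le\beta,\ \kappa\sup Z\le\inf Z\}$, with $0\le\alpha\le1\le\beta\le\infty$ and $0\le\kappa\le1$.*

CVaR is the band with $\alpha=\kappa=0$. By (2.2), the expectiles are the bands with $\alpha=0$ and $\beta=\infty$.

*Proof.* Suppose that $d_{\rm all}\le2$ and that $C$ is not an expectile cone. By the proof of Theorem 1, $K=K_{\psi_1}\cap K_{\psi_2}$, where both generators come from regular inputs. If $\kappa=0$, the two cones coincide. Let $\psi$ be either generator.

**Symmetry step.** The orbit $G\,\partial\psi$ lies in $G\mathcal F$, so it contains no three-dimensional cube. Hence the stabilizer of $\partial\psi$ in $G$ is not discrete. It is a closed subgroup of a Lie group, so it contains a one-parameter subgroup. Up to reparametrization, such a subgroup sends $(x,y)$ to

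$$(x,e^\theta y),\qquad(x+\theta,e^{p\theta}y),\qquad\text{or}\qquad(t+e^\theta(x-t),e^{p\theta}y),$$

with $p,t$ fixed and $\theta\in\mathbb R$.

By Lemma 4, $\partial\psi$ has points of positive height on both sides of $0$. This excludes the first type, since the curve would contain two vertical rays. For the other types, the curve contains the orbit of a point of positive height, which in the third case we choose off the line $x=t$. Monotonicity and regularity leave only

$$y=\lambda e^{px}\ \ (p>0),\qquad y=\lambda\big((x-t)^+\big)^p\ \ (p>0),\qquad y=\lambda(t-x)^p\ \ (p<0,\ x<t),\tag{3.3}$$

and, for the third type with $p=0$, a step $\Sigma_t(y_0,y_1)$ with $t\ne0$ and $y_0<y_1$.

**Power and exponential curves.** For the curves (3.3) we have $\kappa=0$, so $K=K_\psi$. Solving (3.3) for $x$ shows that $\psi^*$ is $\mu f_q$ plus an affine function, for some $\mu>0$. Here $q=1$ for the exponential and $q=1+1/p$ otherwise. By (3.2),

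$$E\psi^*(\nu Z)=\mu\nu^qEf_q(Z)+\psi^*(\nu).$$

Put $\delta=\sup_{\nu>0}\big(-\psi^*(\nu)/(\mu\nu^q)\big)$. It is positive because $\inf\psi^*=-\psi(0)<0$. By (2.4),

$$\{Ef_q(Z)<\delta\}\subset\mathcal Z\subset\{Ef_q(Z)\le\delta\}.$$

If $\delta<\infty$, mixing with the constant $1$ shows that the left set is dense in the right one. Since $\mathcal Z$ is closed, it is a ball. If $\delta=\infty$, then $\mathcal Z$ contains all densities bounded away from $0$ and $\infty$. It is then the set of all densities, which is a band.

**Step curves.** Here $\psi^*(y)=t(y-w)$ for $y_0\le y\le y_1$, for some constant $w$, and $\psi^*=\infty$ elsewhere. By (2.4), a density $Z$ lies in $K_\psi$ if and only if some $\nu>0$ satisfies

$$y_0\le\nu Z\le y_1\qquad\text{and}\qquad t(\nu-w)\le0.$$

- If $t<0$, then $y_1<\infty$ by Lemma 4, and the best choice is $\nu=y_1/\sup Z$. The conditions become $\kappa\sup Z\le\inf Z$ and $w\sup Z\le y_1$. These already force $Z$ to be bounded, because $\kappa=0$ gives $-tw=\psi^*(0)=-\inf\psi>0$, and so $w>0$.
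- If $t>0$, then $y_0>0$ by Lemma 4, and the best choice is $\nu=y_0/\inf Z$. The conditions become $\kappa\sup Z\le\inf Z$ and $w\inf Z\ge y_0$.

In both cases $Z=1$ satisfies the conditions, so they define a band. An intersection of two bands is a band. This proves necessity.

**Sufficiency for bands.** Let $(X,Y)$ be a KKT pair with $Y=\lambda Z$, where $\lambda>0$ and $Z\in\mathcal Z$. If $\kappa\beta\le\alpha$, put $(z_0,z_1)=(\alpha,\beta)$. Otherwise put $(z_0,z_1)=(\kappa v,v)$ with $v=\max\{\sup Z,\alpha/\kappa\}$. In both cases $z_0\le Z\le z_1$, and every density with these bounds belongs to $\mathcal Z$. Thus $Y$ is the projection of $A$ onto

$$\{Y':EY'=\lambda,\ \lambda z_0\le Y'\le\lambda z_1\}.$$

Unless $Y$ is constant, we have $z_0<1<z_1$. The projection is then $A-t$ clipped to $[\lambda z_0,\lambda z_1]$, with $t$ chosen to give mean $\lambda$. So $(X,Y)$ lies on $\Sigma_t(\lambda z_0,\lambda z_1)$.

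All budgets are therefore covered by the horizontal lines and the $G$-orbit of one step. A step has a stabilizer of positive dimension, so (F5) gives $d_{\rm all}\le2$.

**Sufficiency for balls.** Put $\eta=1+q(q-1)\delta$. If $\eta\le0$, then $0<q<1$ and the ball contains every density, so it is a band. If $\eta>0$, define $\psi$ by

$$\psi^*(y)=f_q(y)-\delta-q\delta(y-1).$$

This function is a generator:

- It is nondecreasing, since $\operatorname{dom}\psi^*\subset[0,\infty)$, and $\psi(0)\ge-\psi^*(1)=\delta>0$.
- We have $\inf\psi=-\psi^*(0)<0$, since $\psi^*(0)$ equals $\eta/q$ for $q>0$ and $\infty$ otherwise.
- It is finite near $0$, since the slope of $\psi^*$ at infinity equals $\eta/(1-q)$ for $q<1$ and $\infty$ otherwise.

By (3.2),

$$E\psi^*(\nu Z)=\nu^q\big(Ef_q(Z)-\delta\big)+\eta f_q(\nu).$$

Since $f_q\ge0=f_q(1)$, formula (2.4) shows that the densities in $K_\psi$ form exactly the given ball. Hence $C=C_\psi$, and $\partial\psi$ is one of the curves (3.3).

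By Lemma 3, all budgets are covered by the $G$-orbits of $\partial\psi$, of $\Sigma_0(0,\infty)$, and of the horizontal axis. Each of these curves has a stabilizer of positive dimension, so $d_{\rm all}\le2$. ∎

**Remark 3.1.** The definitions allow all inputs in $H$, but for closed families it is enough to test vectors. Let $\Phi$ be a closed family of $1$-Lipschitz maps that represents the projections of all vectors of all lengths. Approximate $A\in H$ by vectors $A_j$, with $P_CA_j=\varphi_j(A_j)$. The values $\varphi_j(0)$ are bounded, so the Arzelà–Ascoli theorem gives a subsequential limit $\varphi\in\Phi$, and $P_CA=\varphi(A)$.

## 4 Examples

The first two examples use one construction. Let $\rho(X)=\int_0^1q_X\,\omega$, where $q_X$ is the quantile function of $X$ and $\omega$ is a nondecreasing step density with $m$ jumps. Replace $\omega$ by a linear ramp on a short interval $I_j$ centered at each jump. The resulting density $Z$ is a mixture of local averages of $\omega$, so it lies in $\mathcal Z$ by (F1).

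Given $t_1<\dots<t_m$, take $X\in\mathcal A$ equal to $t_j$ on $I_j$. Then $E[XZ]=\rho(X)$. If the tails of $X$ are chosen so that $\rho(X)=0$, then $(X,Z)$ is a KKT pair. Its curve is the staircase with the heights of $\omega$ and jumps at $t_1,\dots,t_m$.

**Two cones can be necessary.** Let $\rho$ be a proper mixture of the mean and a CVaR with $0<k/n<1$. This is a band, so $d_{\rm all}\le2$. Here $m=1$ and $\omega>0$, so the tails can be adjusted for every $t_1\in\mathbb R$. The steps with $t_1<0$ and with $t_1>0$ lie in different $G_0$-orbits. By Lemma 3, the regular curves of a single cone $C_\psi$ lie in one orbit. So the union in Theorem 1 cannot be replaced by one cone.

**A sum of two top-$k$-sums needs three parameters.** Let $\rho$ be the average of two CVaRs with distinct levels in $(0,1)$. Then $m=2$, and the upper tail can be adjusted for all $t_1<t_2<0$. Together with the vertical scale, this gives a three-dimensional family of curves. Hence $d_{\rm fix}\ge3$.

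**The two theorems differ.** Let $C=C_\psi$ with $\psi(x)=e^x+e^{2x}-1$. This cone contains functions with positive values. By Lemmas 2 and 3, some input has a rescaling of $y=e^x+2e^{2x}$ as its curve. This input is regular, so $d_{\rm fix}=2$. Its curve is neither a step nor of the form (3.3), so it has a discrete stabilizer in $G$, and $d_{\rm all}=3$. Two unknowns still suffice for this constraint, but the budget must appear in the formula.

## 5 Conclusion

We have determined how far the two-threshold description of the top-$k$-sum projection extends among law-invariant coherent risk constraints. If the projections form a family of dimension at most two, the constraint set is an expectile cone or a union of at most two Nemirovski–Shapiro cones, and the parameters solve equations that need no sorting. If the family must also be independent of the budget, only Cressie–Read balls and bands remain. The results concern one risk measure used for all sample sizes, and they do not address running time. A classification for a single fixed $n$, and the case of three parameters, remain open.

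## A Standard facts

**(F1) Rearrangements** [5, 13]. For $X,Y\in H$, the maximum of $E[XY']$ over all $Y'$ with the law of $Y$ is the integral of the product of the two quantile functions. It is attained exactly when $X$ and $Y'$ are comonotone. In particular, the polar of a law-invariant set is law-invariant. If $X$ and $Y$ are comonotone, then $X=\varphi(X+Y)$ for a map $\varphi:\mathbb R\to\mathbb R$ with $\varphi$ and $\mathrm{id}-\varphi$ nondecreasing.

A closed convex law-invariant subset of $H$ is also stable under replacing a function on an interval by its average there. This holds because the result is an average of cyclic shifts within that interval.

**(F2) Convergence of curves** [17, Theorem 12.32]. Maximal monotone graphs converge as sets, in the sense of Painlevé and Kuratowski, if and only if their resolvents $\varphi$ converge pointwise. For $1$-Lipschitz maps, this is locally uniform convergence. It follows that $G$ acts jointly continuously on curves. It also follows that $\Gamma_j\to\Gamma$ implies $y_j(x)\to y(x)$ at every continuity point of $y:\mathbb R\to[0,\infty]$.

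**(F3) Lagrange multipliers** [11, Section 8.3]. Let $f$ and $h$ be real convex functions on a convex set. Suppose that $h<0$ somewhere and that $m=\inf\{f:h\le0\}$ is finite. Then $m=\inf(f+\nu h)$ for some $\nu\ge0$. Every constrained minimizer also minimizes $f+\nu h$ and satisfies $\nu h=0$.

**(F4) Conjugates of integrals** [17, Theorem 14.60]. For a proper lower semicontinuous convex function $\psi$ and $Y\in H$, we have $\sup_{X\in H}E[XY-\psi(X)]=E\psi^*(Y)$.

**(F5) Dimension** [9]. For separable metric spaces, topological dimension is monotone under inclusion, and $[0,1]^d$ has dimension $d$. A countable union of closed sets of dimension at most $d$ has dimension at most $d$.

An orbit of $G$ or $G_0$ is a continuous injective image of the quotient manifold by the stabilizer. It is therefore a countable union of compact sets homeomorphic to subsets of that manifold. Hence a finite union of orbits has dimension at most the largest dimension of these quotients.
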